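# Folded Williams Designs: Exact Balance with Near-Minimax Risk in Order Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A reader whose output depends on the order of $K$ items can be stabilized by averaging over a few orders. Yuan and Yuan (2026) showed that slot balance, reversal closure and adjacency balance together remove every order effect except a higher-even remainder, so the Brier excess is at most that remainder's energy $E_{\mathrm{he}}$. For their terraces, and for any mixture of balanced $K$-row cosets, the constant $1$ in this bound cannot be lowered. We construct random designs that satisfy the same three conditions in every draw and use the minimum number of passes, $K$ for even $K$ and $2K$ for odd $K$. Their excess is at most $p_{\max}K^{-1+o(1)}E_{\mathrm{he}}$ for every readout, where $p_{\max}$ is the largest prime factor of $K$. This factor tends to zero along a set of $K$ of density one. It has the optimal exponent whenever $p_{\max}=K^{o(1)}$, for example at powers of two.

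## 1 Introduction

A language model that ranks or chooses among $K$ candidates defines a function on the $K!$ ways of listing them. Order averaging estimates the mean of this function from about $K$ evaluations. Yuan and Yuan (2026) identified which components each balance condition removes. Their Theorem 2 shows that Williams squares and other reversal-closed terraces cancel all slot, reversal-odd and adjacency effects, leaving
$$\mathrm{BrierEx}\le E_{\mathrm{he}}.\tag{1}$$

By their Theorem 1, these designs also have blind spots: readouts for which $K$ passes are no better than one. Random reversal pairs have no blind spot and keep only about $2/K$ of the reversal-even energy, but they lose the exact cancellation of slot and adjacency effects. We ask whether one design can have both advantages at the same cost.

The answer is yes, up to a factor $K^{o(1)}$, when $K$ has no large prime factor. We enlarge a small Williams design in stages. Each stage sweeps back and forth through the old rows, folding the sweep at random places. We then relabel nested blocks of rows independently.

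We prove three things:

- **A vanishing constant.** The constant in (1) drops to $p_{\max}K^{-1+o(1)}$, with exact balance and no extra passes (Theorem 1).
- **Lower bounds.** No $K$-pass design has a constant below $(2-o(1))/K$, and mixtures of cosets cannot go below $1$ (Proposition 1).
- **Contraction in every mode.** Each stage contracts all nontrivial representations of $S_K$, so no assumption on the degree of the interactions is needed (Theorem 2).

## 2 Theory: Balance Without a Blind Spot

### 2.1 Readouts, balance, and retention

Let $K\ge4$ and $[K]=\{0,\dots,K-1\}$. The order $\pi\in S_K$ shows item $\pi(s)$ in slot $s$. Write $r(s)=K-1-s$ and $(R_gf)(\pi)=f(\pi g)$. A readout $f$ maps $S_K$ to a Euclidean space. Its mean is $\mu$, and norms use the uniform measure on $S_K$.

As in Yuan and Yuan (2026), a design $D$ is a law on rows $d_1,\dots,d_m\in S_K$, used with an independent uniform anchor $\sigma$:
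$$\mathrm{BrierEx}(D)=\mathbb E\Big\|\frac1m\sum_jf(\sigma d_j)-\mu\Big\|^2 .$$
We call $D$ *balanced* if every draw satisfies:

- **(S)** each item occupies each slot $m/K$ times;
- **(R)** the multiset of rows is invariant under $d\mapsto dr$;
- **(A)** each unordered pair of items is adjacent $2m/K$ times.

Let $\mathcal H_{\mathrm{he}}$ consist of the $R_r$-invariant functions orthogonal to all indicators "$x$ is in slot $s$" and "$x,y$ are adjacent." Let $h_+$ be the projection of $f$ onto this space, and put $E_{\mathrm{he}}=\|h_+\|^2$.

We use the following from Theorem 2 of Yuan and Yuan. The operator $\frac1m\sum_jR_{d_j}$ annihilates all centered functions orthogonal to $\mathcal H_{\mathrm{he}}$ if and only if (S), (R) and (A) hold. These conditions force $\mathrm{lcm}(2,K)\mid m$.

The *retention* $\Lambda(D)$ is the least constant such that $\mathrm{BrierEx}(D)\le\Lambda(D)E_{\mathrm{he}}$ for every $f$. It is finite exactly for balanced designs, and (1) says that it is then at most $1$.

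**Proposition 1 (Two lower bounds).** *(i) A balanced design with $m$ rows has*
$$\Lambda(D)\ge\frac{K!/m-1}{K!/2-1}.$$
*(ii) Let $K$ be even, and let every draw of $D$ be a balanced coset $gH$ of a subgroup of order $K$. Then $\Lambda(D)=1$. All such designs share a blind spot of dimension $(K-1)!!-1$.*

*Idea.* Part (i) is a trace count. In (ii), adjacency balance forces $H$ to commute with reversal. Choosing the terrace at random therefore does not help.

### 2.2 The main bound

**Theorem 1 (Exact balance with vanishing retention).** *There is an absolute constant $C$ such that, for every $K\ge4$, some balanced design with $\mathrm{lcm}(2,K)$ rows satisfies*
$$\mathrm{BrierEx}(D)\le\frac{p_{\max}}{K}\,\exp\!\big(C\sqrt{\log K\,\log\log K}\big)\,E_{\mathrm{he}}$$
*for every readout, where $p_{\max}$ is the largest prime factor of $K$.*

**Corollary A (Minimax rate).** *Let $\Lambda_K^*$ be the least retention of a design with $\mathrm{lcm}(2,K)$ rows. Then $\Lambda_K^*=K^{-1+o(1)}$ along every sequence with $p_{\max}=K^{o(1)}$. Moreover, $\Lambda_K^*\to0$ along a set of integers of density one.*

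| Design | Even slot | Odd | Adjacency | Higher-even |
|---|---|---|---|---|
| Random orders | $\sim1/K$ | $\sim1/K$ | $\sim1/K$ | $\sim1/K$ |
| Random reversal pairs | $\sim2/K$ | 0 | $\sim2/K$ | $\sim2/K$ |
| Balanced terraces and their mixtures | 0 | 0 | 0 | 1 |
| **Theorem 1** | 0 | 0 | 0 | $\le p_{\max}K^{-1+o(1)}$ |
| Any balanced design | 0 | 0 | 0 | $\ge(2-o(1))/K$ |

*Table 1: Worst-case fraction of energy kept in each mode by $K$ passes, for even $K$. The first two rows follow from Proposition 1 of Yuan and Yuan (2026).*

### 2.3 Lifting, relabeling, and folding

Let $G_{N,\Delta}$ be the following graph on $[N]\times\mathbb Z_\Delta$, whose two coordinates we call the *column* and the *label*. Distinct vertices are adjacent if their columns differ by one, or if both lie in the same end column, $0$ or $N-1$.

An *$(N,\Delta)$-template* consists of a map $w:[N\Delta]\to[N]$ with $w(0)=0$, called its *walk*, and two Hamilton paths
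$$Q_0(s)=(w(s),z_0(s)),\qquad Q_1(s)=(N-1-w(s),z_1(s))$$
in $G_{N,\Delta}$. We require their $2\Delta$ label translates to form a reversal-closed multiset that uses each edge exactly twice.

To *lift* a reversal pair $\{d,dr\}$ of orders on $N$ items, apply $d$ to the columns of these translates. This gives $\Delta$ reversal pairs on $N\Delta$ items. A reversal-closed multiset is lifted pair by pair.

For a map $v$ defined on the slots, let $P_v$ be the average of $R_g$ over the subgroup $\{g:v\circ g=v\}$. It is an orthogonal projection.

**Proposition 2 (Nested relabeling).** *Let $K=\Delta_1\cdots\Delta_n$ with $\Delta_1\ge4$, and put $N_k=\Delta_1\cdots\Delta_k$ and $N_0=1$. For $2\le k\le n$, fix an $(N_{k-1},\Delta_k)$-template with walk $w_k$. Let $v_k=w_{k+1}\circ\cdots\circ w_n$, with $v_n$ the identity. Then some balanced design with $\mathrm{lcm}(2,\Delta_1)K/\Delta_1$ rows satisfies, for every readout,*
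$$\mathrm{BrierEx}(D)\le\sum_{k=1}^n\frac{2}{N_{k-1}}\,\|P_{v_k}h_+\|^2 .$$

*Idea.* The rows descending from one reversal pair can be relabeled within item classes without changing their slot or adjacency counts. Doing so independently at each level gives a martingale.

Fixed walks leave the range of $P_{v_1}$ uncontrolled. The next theorem supplies random walks that control it.

**Theorem 2 (Folded templates).** *There are absolute constants $B$ and $\Delta_*$ with the following property. For all $N\ge\Delta\ge\Delta_*$, there is a random $(N,\Delta)$-template whose walk satisfies*
$$\mathbb E\|P_{w\circ v}f\|^2\le\frac{(\log\Delta)^B}{\Delta}\,\|f\|^2$$
*for every $K$, every $v:[K]\to[N\Delta]$ with fibers of equal size, and every centered $f$ on $S_K$.*

*Idea.* Reversing nested segments of the sweep gives distant slots independent phases. A four-label identity lets two such folds in one column preserve the edge counts. A second-moment estimate for sums of transpositions then gives the contraction.

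Iterating Theorem 2 bounds the $k$-th term of Proposition 2 by $(2\Delta_k/K)E_{\mathrm{he}}$, up to a polylogarithmic loss per level. The largest factor $\Delta_k$ is the source of $p_{\max}$ in Theorem 1.

## 3 Related Work

**Order averaging and minimax risk.** The framework and bound (1) are due to Yuan and Yuan (2026). The closest work on worst-case risk is Fitas (2026). Under slot balance alone, he finds the exact minimax variance ratio, asymptotic to $1/K$, at several small sizes and for $K=2p$ with $p\ge131$ prime. For row-complete Latin squares, he gives a connectivity criterion for the ratio to be below one. He shows that it equals one at $K=4,6$ and is below one at $K=8,9,10$. His mirrored-slot witness at $K=6$ is the prototype of Proposition 1(ii).

For even $K$, every draw of our design is a row-complete Latin square, since (R) sends the two adjacencies of a pair in opposite directions. Corollary A therefore also determines the exponent in Fitas's adjacency problem for even $K$ with $p_{\max}=K^{o(1)}$. We know of no earlier upper bound there that tends to zero.

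**Adjacency-balanced squares.** The zigzag is due to Williams (1949). Product and lifting constructions appear in Bailey (1984), Anderson and Ihrig (1992) and Higham (1996), and our unfolded lift follows this line. Bailey also studied valid randomization of quasi-complete squares. The role of a unique involution, used in Proposition 1(ii), is familiar from symmetric sequencings (Ollis, 2025). We complete partial labelings with a theorem of Müyesser and Pokrovskiy (2023), whose pair-switching gadget resembles our four-label identity.

**Variance and spectral methods.** Nested relabeling is modeled on the scrambling of nets and its variance decomposition (Owen, 1997). A fold is the segment reversal of Croes (1958). Lemma A.2 uses the spectrum of random transpositions (Diaconis and Shahshahani, 1981) and the comparison method of Diaconis and Saloff-Coste (1993).

## 4 Conclusion

Exact slot, reversal and adjacency balance is compatible with a small worst-case risk at the minimum number of passes. When $K$ has only small prime factors, folded Williams designs keep every cancellation guaranteed by these three conditions and come within $K^{o(1)}$ of random sampling on everything else.

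## Limitations

Theorem 1 gives no improvement when $K$ is a bounded multiple of a prime, and it leaves a subpolynomial gap even at powers of two. Its constants are very large, so it makes no recommendation at $K\le10$. We report no experiments. The guarantee is in expectation over the rows, as it is for random reversal pairs, and a single fixed draw can have a blind spot.

## A Complete Proofs

### A.1 Setting and Auxiliary Lemmas

Squared norms add over coordinates, so we take readouts to be scalar. Inequalities between self-adjoint operators refer to the positive semidefinite order.

The *zigzag* $\zeta:[t]\to\mathbb Z_t$ is the bijection $0,1,-1,2,-2,\dots$. Its steps are $\zeta(\tau+1)-\zeta(\tau)=(-1)^\tau(\tau+1)$. Its $t$ translates satisfy (S) and (A), and for even $t$ they also satisfy (R). For odd $t$, adjoin their reversals. This is the balanced Williams design with $\mathrm{lcm}(2,t)$ rows.

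For a reversal-closed multiset $D$, let $\mathrm{sl}_D(s,x)$ count the rows with $x$ in slot $s$. For $x\ne y$, let $\mathrm{ad}_D(x,y)$ count the rows in which $x,y$ are adjacent, and put $\mathrm{ad}_D(x,x)=2\,\mathrm{sl}_D(0,x)$. Then $D$ is balanced exactly when both tables are constant.

**Lemma A.1 (Lifting the tables).** *If $D'$ is the lift of $D$ by a template with walk $w$, then*
$$\mathrm{sl}_{D'}(s,(x,z))=\mathrm{sl}_D(w(s),x),\qquad \mathrm{ad}_{D'}((x,z),(y,z'))=\mathrm{ad}_D(x,y).$$

*Proof.* By additivity, take $D=\{d,dr\}$. In slot $s$, the translates of $Q_0$ show each item over $d(w(s))$ once, and those of $Q_1$ show each item over $dr(w(s))$ once. This proves the first identity. Since $w(0)=0$, it also proves the diagonal case of the second.

Two distinct lifted items are adjacent twice if $x,y$ are neighbors in $d$, or if $x=y$ is an end of $d$. Otherwise they are never adjacent. These are the values of $\mathrm{ad}_D(x,y)$. ∎

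For a graph $H$ on the slots, put $\mathcal L_H=\sum_{ss'\in H}(I-R_{(s\,s')})\ge0$.

**Lemma A.2 (Sums of transpositions).** *On the isotypic component of a partition $\nu$ of $K$, with $\delta=K-\nu_1$:*

*(a) if $H$ has maximum degree at most $\rho$, then $\mathcal L_H\le2\delta\rho$;*

*(b) if $H$ has minimum degree at least $3K/4$, then $\mathcal L_H\ge K\delta/40$.*

*Proof.* (a) The irreducible representation $\nu$ occurs in the permutation module on tabloids of shape $\nu$. A transposition moves a tabloid only if it involves one of the $\delta$ entries outside the first row. On this module, $\mathcal L_H$ is therefore the Laplacian of a multigraph of maximum degree at most $\delta\rho$.

(b) For the complete graph, the operator is the scalar $\binom K2-\sum_{(i,j)\in\nu}(j-i)$ (Diaconis and Shahshahani, 1981). The sum is at most $\sum_i\binom{\nu_i}2\le K(\nu_1-1)/2$, so the scalar is at least $K\delta/2$.

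Any two slots $s,s'$ have at least $K/2$ common neighbors $u$ in $H$. Since $(s\,s')=(s\,u)(u\,s')(s\,u)$, the triangle and Cauchy–Schwarz inequalities give
$$\|f-R_{(s\,s')}f\|^2\le5\|f-R_{(s\,u)}f\|^2+5\|f-R_{(u\,s')}f\|^2 .$$
Average over $u$ and sum over pairs. Each edge of $H$ occurs at most $2K$ times, with weight at most $10/K$. Hence the complete-graph operator is at most $20\mathcal L_H$. ∎

We use the following consequence of Theorem 1.1 of Müyesser and Pokrovskiy (2023), taken with $p=1$.

> There is an absolute constant $b\ge1$ such that the following holds for all large $t$. If $X,Y,Z\subseteq\mathbb Z_t$ have a common size at least $t-t/(\log t)^b$ and $\sum X+\sum Y=\sum Z$, then some bijection $\phi:X\to Y$ makes $x\mapsto x+\phi(x)$ a bijection onto $Z$.

Let $\omega$ be the sum of all elements of $\mathbb Z_t$. It is $0$ for odd $t$ and $t/2$ for even $t$. Let $\mathcal C$ be the multiset consisting of the nonzero residues and one further element $\omega$. Note that $\mathcal C=-\mathcal C$. A *labeling* is a bijection $[t]\to\mathbb Z_t$. Two labelings are *compatible* if the values of their difference form $\mathcal C$.

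**Lemma A.3 (Extension).** *Let $t$ be large, let $\alpha$ be a labeling, and let $S\subseteq[t]$ satisfy $|S|+1\le t/(\log t)^b$. Suppose $\beta:S\to\mathbb Z_t$ is injective, and $\beta-\alpha$ is injective and nowhere zero on $S$. Then $\beta$ extends to a labeling compatible with $\alpha$.*

*Proof.* Choose $\tau\notin S$ with $\alpha(\tau)+\omega\notin\beta(S)$. Set $\beta(\tau)=\alpha(\tau)+\omega$ and $S'=S\cup\{\tau\}$. Take
$$X=-\alpha([t]\setminus S'),\quad Y=\mathbb Z_t\setminus\beta(S'),\quad Z=\mathbb Z_t\setminus\big(\{0\}\cup(\beta-\alpha)(S)\big).$$
All three sets have size $t-|S|-1$. Since $2\omega=0$, both $\sum X+\sum Y$ and $\sum Z$ equal $\omega-\sum_S(\beta-\alpha)$. Apply the cited theorem and put $\beta=\phi\circ(-\alpha)$ outside $S'$. ∎

### A.2 Proposition 1: Lower Bounds

(i) For one draw, put $T=\frac1m\sum_jR_{d_j}$. Then
$$\operatorname{tr}T^*T=\frac{K!}{m^2}\,\#\{(i,j):d_i=d_j\}\ge\frac{K!}{m}.$$
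Constants contribute $1$ to the trace. The rest comes from $\mathcal H_{\mathrm{he}}$, whose dimension is at most $K!/2-1$. Taking expectations gives $K!/m-1\le\Lambda(D)(K!/2-1)$.

(ii) Balance is unchanged by relabeling items, so take $g=e$. By (S), $H$ acts regularly, and by (R) it contains $r$. Let $h_s\in H$ send $0$ to $s$, and put $u_s=h_s^{-1}h_{s+1}$. Since $h_{K-1-s}=rh_s$, we have $u_{K-2-s}=u_s^{-1}$.

Let $\iota\in H$ be an involution. The items $0$ and $\iota(0)$ fill slots $s,s+1$ in two rows if $u_s=\iota$, and in no row otherwise. By (A), there is exactly one such $s$. It must equal $K-2-s$, so $\iota=u_{K/2-1}$. Thus $r$ is the only involution of $H$, and is central in $H$.

Every function right-invariant under the centralizer of $r$ in $S_K$ is therefore constant on each anchored draw. The centralizer has index $(K-1)!!$, so the centered functions of this kind form a space of dimension $(K-1)!!-1>0$. Each has $\mathrm{BrierEx}(D)=\|f\|^2\ge E_{\mathrm{he}}$. Together with (1), this gives $\Lambda(D)=1$. ∎

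### A.3 Proposition 2: Nested Relabeling

**Construction.** Let $D_1$ be the Williams design on $\Delta_1$ items, and let $D_k$ be the lift of $D_{k-1}$ by the $k$-th template. By Lemma A.1, $D_n$ is balanced, and it has the stated number $m$ of rows. Its items are $n$-tuples.

Let $\Gamma_k$ be the group of item permutations that preserve the first $k$ coordinates. Thus $S_K=\Gamma_0\supseteq\dots\supseteq\Gamma_n=\{e\}$. For $k\ge1$, a *level-$k$ block* consists of the rows of $D_n$ descending from one reversal pair of $D_k$. The only level-$0$ block is $D_n$. Blocks are nested and reversal-closed. At level $k$ they have equal sizes and number at least $N_k/2$.

For $k=n-1,\dots,0$ in turn, relabel each level-$k$ block by its own independent uniform element of $\Gamma_k$. By Lemma A.1, the two tables of a level-$k$ block are $\Gamma_k$-invariant. So each relabeling preserves the tables of its block and of all larger blocks. It also preserves reversal closure, and hence every outcome is balanced.

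**Risk.** A row $d\in D_n$ becomes $\gamma^d_0\cdots\gamma^d_{n-1}d$, where $\gamma_k^d$ is the element drawn for its level-$k$ block. The common uniform factor $\gamma_0$ absorbs the anchor. By balance, the estimation error is the average of $h_+$ over the new rows.

Let $M_k$ be the conditional expectation of this error given the relabelings at levels $0,\dots,k-1$. Then $M_0=0$, and $M_n$ is the error itself.

For $k\ge1$, the first $k$ coordinates of $d(s)$ are $d^{(k)}(v_k(s))$ for some row $d^{(k)}\in D_k$. Hence $d^{-1}\Gamma_kd=\{g:v_k\circ g=v_k\}$. The product $\gamma_k^d\cdots\gamma^d_{n-1}$ is uniform on $\Gamma_k$, so
$$M_k=\frac1m\sum_{d\in D_n}(P_{v_k}h_+)(\gamma_0^d\cdots\gamma_{k-1}^dd).$$

Given levels $0,\dots,k-2$, this is an average of independent block means, one for each level-$(k-1)$ block. By convexity and the uniformity of $\gamma_0$, each block mean has unconditional second moment at most $\|P_{v_k}h_+\|^2$. Therefore
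$$\mathbb E|M_k-M_{k-1}|^2\le\frac2{N_{k-1}}\|P_{v_k}h_+\|^2 .$$
Martingale increments are orthogonal, so summing over $k$ proves the claim. ∎

### A.4 Theorem 2: Folded Templates

Throughout, $N\ge\Delta$ and $\Delta$ exceeds a large absolute constant. Set
$$L=\lceil(\log\Delta)^{b+1}\rceil\ge4,\qquad F=\lfloor\Delta/(16L)\rfloor,\qquad \ell=2NL .$$

#### Step 1: the walk

Let $\psi:\mathbb Z\to[N]$ have period $2N$, with $\psi(s)=\psi(-1-s)=s$ for $s\in[N]$. It maps each parity class modulo $2N$ bijectively onto $[N]$.

The *straight path* has vertices $(\tau,j)$, where $\tau\in[\Delta]$ is the *sweep* and $j\in[N]$ is the column. Its position $s\in[N\Delta]$ holds $(\lfloor s/N\rfloor,\psi(s))$. The edge between sweeps $\tau$ and $\tau+1$ is *link $\tau$*. It lies in column $N-1$ for even $\tau$ and in column $0$ for odd $\tau$.

**Folds.** Consider a stretch on which the current path follows the straight path, forward or backward, with column $\psi(s+\theta)$ at position $s$. Take interior positions $x<x'$ with $x\equiv x'\pmod{2N}$. They hold vertices $(\tau,j)$ and $(\tau',j)$ of one column, which we assume is not an end column. A *fold* reverses the entries at positions $x,\dots,x'$. It has two effects.

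- One of $(\tau,j),(\tau',j)$ becomes joined to both $(\tau,j-1)$ and $(\tau',j-1)$. The other becomes joined to both $(\tau,j+1)$ and $(\tau',j+1)$. Edges not incident to $(\tau,j)$ or $(\tau',j)$ are unchanged.
- On $[x,x']$, the column becomes $\psi(2x-s+\theta)=\psi(s+\theta')$, where
$$\theta'\equiv\theta-1-2p\pmod{2N},\qquad p=(x+\theta)\bmod N .$$

We call $p$ the *phase* of the fold. The fold's column is $p$ or $N-1-p$.

Let $\Phi$ consist of the first three columns, the last three, and, for even $N$, the two middle columns. It has at most eight elements and is invariant under $j\mapsto N-1-j$. All our folds will avoid $\Phi$.

**Random stages.** Put $\theta_0=0$. Choose $\theta_1,\dots,\theta_F$ independently, with $\theta_k$ uniform among the residues modulo $2N$ that have the parity of $k$. The residues
$$p_k=(\theta_k-\theta_{k+1}-1)/2\bmod N\qquad(0\le k<F)$$
are independent and uniform. Call $k$ *clean* if $p_k\notin\Phi$.

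Carry out stages $k=0,\dots,F-1$ in order. A clean stage makes one fold, of phase $p_k$. An unclean stage makes three folds whose phases lie outside $\Phi$ and sum to $p_k-1$ modulo $N$. Such phases exist because more than half of all residues lie outside $\Phi$. In both cases the stage changes the inner offset from $\theta_k$ to $\theta_{k+1}$.

Fold $i\in\{0,1,2\}$ of stage $k$ uses the unique $x\in k\ell+(2i+1)N+[N]$ with the required phase, together with
$$x'=x+2(F-k)\ell-4(i+1)N .$$
Writing $I_k=k\ell+[\ell]$, we have $x\in I_k$ and $x'\in I_{2F-1-k}$. The intervals $[x,x']$ are nested, and successive endpoints are more than $N$ apart. So every fold acts inside a straight stretch, and no sweep belongs to two folds.

Repeat all these reversals at positions shifted by $2F\ell$. Each fold thereby acquires a *twin* in the same column. Everything so far lies in the first $4F\ell\le N\lfloor\Delta/2\rfloor$ positions. Finally, perform the mirror images of all the reversals under $s\mapsto N\Delta-1-s$.

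Let $w(s)$ be the resulting column at position $s$. Then $w(0)=0$, and $w$ inherits the symmetry of the straight path:
$$w(N\Delta-1-s)=\begin{cases}N-1-w(s),&\Delta\text{ odd},\\ w(s),&\Delta\text{ even}.\end{cases}\tag{2}$$
The folds come in twin pairs and involve at most $24F$ sweeps.

#### Step 2: the labels

Fix any outcome of Step 1. Put $t=\Delta$ for odd $\Delta$ and $t=\Delta/2$ for even $\Delta$. The first $Nt$ positions form a path $Q$ through the first $t$ sweeps. We give the vertex $(\tau,j)$ a label $\lambda_j(\tau)\in\mathbb Z_t$.

For $j\le(N-1)/2$, the labelings $\lambda_j$ will be
$$\zeta,\ \xi,\ \alpha,\ \beta,\ \alpha,\ \beta,\dots,$$
and we set $\lambda_{N-1-j}=(-1)^{N-1}\lambda_j$. Up to a common sign, a column outside $\Phi$ then carries one of $\alpha,\beta$, and both its neighbors carry the other.

**The four-label identity.** Number the four sweeps of a twin pair so that one fold uses sweeps $1,2$, the other uses sweeps $3,4$, and the vertices joined to the left lie on sweeps $1$ and $4$. Give the fold column the values $(2,3,-3,-2)$ and both neighboring columns the values $(1,4,-1,-4)$. The differences, fold column minus neighbor, are:

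| Edges | Differences |
|---|---|
| Unfolded, either side | $2-1,\ \ 3-4,\ \ -3+1,\ \ -2+4$ |
| Folded, left side | $2-1,\ \ 2-4,\ \ -2+1,\ \ -2+4$ |
| Folded, right side | $3-1,\ \ 3-4,\ \ -3+1,\ \ -3+4$ |

Each row is $\{\pm1,\pm2\}$. So the twin folds leave the multiset of differences unchanged on both sides. This remains true after adding a constant to either pattern or negating both.

**Completing the labelings.** On the $i$-th twin pair ($i\ge1$), define $\alpha-10i$ and $\beta-20i$ by these two patterns. The first pattern goes to whichever labeling occupies the fold column. This defines $\alpha$ and $\beta$ on a set $S$ of at most $24F\le3t/L$ sweeps. On $S$, the maps $\alpha$, $\beta$ and $\beta-\alpha$ are injective, and $\beta-\alpha$ is nowhere zero.

Choose $\xi$ greedily on $S$ so that $\xi$, $\xi-\zeta$ and $\alpha-\xi$ are injective and the last two are nowhere zero. Each choice excludes at most $3|S|+2<t$ values. By the choice of $L$, Lemma A.3 applies to $S$. It extends $\xi$, then $\alpha$, then $\beta$, each compatibly with its predecessor.

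The labeled path $Q$ now has three properties.

1. Each column carries every label once.
2. The $t$ edges between consecutive columns have differences $\mathcal C$, taken right minus left. The one exception is the middle pair for even $N$, where they form the multiset $\{2z:z\in\mathbb Z_t\}$.
3. Link $\tau$ has difference $\pm(\tau+1)$.

**Odd $\Delta$.** Both multisets in property 2 equal $\mathbb Z_\Delta$. The links have differences $\pm1,\pm3,\dots,\pm(\Delta-2)$ in one end column and $\pm2,\pm4,\dots,\pm(\Delta-1)$ in the other. Each list contains every nonzero class up to sign exactly once. So the translates of $Q$ partition the edges of $G_{N,\Delta}$. Take $Q_0=Q$ and let $Q_1$ be its reversal. By (2), this is a template.

**Even $\Delta=2t$.** Choose $\varepsilon:[N]\to\mathbb Z_t$ with $\varepsilon(j+1)-\varepsilon(j)=\omega$, except that the increment across the middle pair is $1$ when $N$ is even. Form a second path $Q'$ by sending the vertex of $Q$ with column $j$ and label $z$ to $(N-1-j,\ z+\varepsilon(j))$.

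Between any two consecutive columns, $Q$ and $Q'$ together use every difference in $\mathbb Z_t$ exactly twice. For odd $t$, each path uses every difference once. For even $t$, the multiset $\mathcal C$ omits $0$ and repeats $\omega$, while $-(\mathcal C+\omega)$ omits $\omega$ and repeats $0$. Across the middle pair, one path uses the even residues twice and the other uses the odd residues twice.

Lift the edge differences to $\mathbb Z_{2t}$ as follows. Two edges between the same columns with the same residue receive its two different lifts. Link $\tau$ receives $\pm(\tau+1)$, with its previous sign. Paths have no cycles, so these differences come from vertex labels in $\mathbb Z_{2t}$ that reduce to the old labels.

Append to each lifted path its own reversal, translated by $t$. By property 1 and (2), we obtain Hamilton paths $Q_0,Q_1$ with columns $w$ and $N-1-w$. Reversing either path translates it by $t$, so the translates are reversal-closed.

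It remains to count edges. The two first halves use each difference between consecutive columns once, and each class $\pm1,\dots,\pm(t-1)$ once in each end column. The second halves repeat these. The two joining edges have difference $t$ and lie in opposite end columns. The $2t$ translates of each joining edge cover the $t$ edges of difference $t$ in its column twice. Hence every edge of $G_{N,\Delta}$ is used exactly twice, and we have a template.

#### Step 3: the contraction

**An idealized walk.** For $0\le k<F$, let $W_k$ be the union of $I_k$, $I_{2F-1-k}$, their shifts by $2F\ell$, and the mirror images of these four intervals. Add the remaining central positions, of which there are fewer than $16LN$, to $W_0$. Then $|W_k|\le32LN$.

Define $\tilde w$ by treating every stage as clean. Explicitly, let $x\in k\ell+N+[N]$ satisfy
$$x\equiv p_k-\theta_k\equiv-(\theta_k+\theta_{k+1}+1)/2\pmod N,$$
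and let $x'=x+2(F-k)\ell-4N$. On $I_k\cup I_{2F-1-k}$, put $\tilde w(s)=\psi(s+\theta_{k+1})$ if $x\le s\le x'$, and $\tilde w(s)=\psi(s+\theta_k)$ otherwise. Extend by the shift and by (2), and put $\tilde w=\psi$ on the central positions. Then:

- **(W1)** The restriction of $\tilde w$ to $W_k$, and whether $k$ is clean, depend only on $(\theta_k,\theta_{k+1})$. If $k$ is clean, then $\tilde w=w$ on $W_k$.
- **(W2)** For $k\ge1$ and $s\in W_k$, the value $\tilde w(s)$ is uniform on $[N]$.
- **(W3)** Each column occurs at most $64L$ times in $\tilde w|_{W_k}$.

For (W2), the displayed congruence shows that $x$ is independent of $\theta_k$, and also independent of $\theta_{k+1}$. Given $x$, the offset used at $s$ is therefore uniform on its parity class.

For (W3), each of the eight intervals consists of two straight stretches of total length $2NL$, so it visits a column at most $2L+4$ times. The center adds at most $16L$ visits.

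**A random sum of transpositions.** Let $v$ have fibers of size $q$, so that $K=qN\Delta$. All operators below preserve the isotypic components, which are mutually orthogonal. We may therefore assume that $f$ lies in one component, with $\delta=K-\nu_1\ge1$.

For $k+2\le l$, let $Y_{kl}$ be the sum of $I-R_{(s\,s')}$ over the slots $s,s'$ with
$$v(s)\in W_k,\qquad v(s')\in W_l,\qquad \tilde w(v(s))=\tilde w(v(s')).$$
Put $X=\sum_{k+2\le l}Y_{kl}$ and $\bar X=\mathbb EX$. By (W3) and Lemma A.2(a),
$$0\le Y_{kl}\le\kappa,\qquad0\le X\le F\kappa,\qquad\text{where }\kappa=128\,\delta Lq.\tag{3}$$

Suppose $i\in\{k,l\}$ and $i\ge1$. By (W1) and (W2), each candidate pair of slots occurs in $Y_{kl}$ with probability $1/N$, even after conditioning on all offsets other than $\theta_i,\theta_{i+1}$. Thus
$$\mathbb E\big[Y_{kl}\,\big|\,(\theta_j)_{j\ne i,i+1}\big]=\mathbb EY_{kl}.\tag{4}$$
It also follows that $\bar X=\mathcal L_H/N$, where $H$ joins all slots lying over sets $W_k,W_l$ with $|k-l|\ge2$. A slot has at most $96LNq\le K/4$ non-neighbors, counting itself. Lemma A.2(b) gives
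$$\bar X\ge a:=\delta q\Delta/40,\qquad\text{and}\qquad \kappa/a=5120\,L/\Delta.\tag{5}$$
The ratio $\kappa/a$ does not depend on $\delta$, which is why the final bound is uniform over all modes.

Put $g=\bar X^{-1}f$ and $P=P_{w\circ v}$. If $k$ and $l$ are both clean, every transposition in $Y_{kl}$ preserves $w\circ v$, so $PY_{kl}=0$. Let $Z_0$ be the sum of the $Y_{0l}$ with $l$ unclean. Let $Z_1$ be the sum of all other $Y_{kl}$ having an unclean index. Then
$$Pf=P(\bar X-X)g+PZ_0g+PZ_1g.\tag{6}$$

**The fluctuation term.** By (4), the centered vectors $(Y_{kl}-\mathbb EY_{kl})g$ and $(Y_{k'l'}-\mathbb EY_{k'l'})g$ are uncorrelated unless both $k'$ and $l'$ lie in
$$\{0,\,k-1,\,k,\,k+1,\,l-1,\,l,\,l+1\}.$$
Each vector is therefore correlated with at most $\binom72=21$ of them, including itself. Since $Y_{kl}^2\le\kappa Y_{kl}$ by (3),
$$\mathbb E\|(X-\bar X)g\|^2\le21\sum_{k+2\le l}\mathbb E\|Y_{kl}g\|^2\le21\kappa\langle g,\bar Xg\rangle .$$

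**The unclean terms.** The number $u$ of unclean stages is binomial with mean at most $8F/N\le1/2$, so $\mathbb Eu^2\le1$. Since $\|Z_0\|\le u\kappa$, we have
$$\mathbb E\|Z_0g\|^2\le\kappa^2\|g\|^2 .$$
For the other term,
$$Z_1\le\sum_{k+2\le l}\big(\mathbf 1[k\text{ unclean}]+\mathbf 1[k\ge1,\ l\text{ unclean}]\big)Y_{kl}.$$
Apply (4) with $i=l$ to the first indicator and with $i=k$ to the second. This gives $\mathbb EZ_1\le(16/N)\bar X$. Also $0\le Z_1\le X\le F\kappa$ and $16F\le N$. Hence
$$\mathbb E\|Z_1g\|^2\le F\kappa\,\langle g,(\mathbb EZ_1)g\rangle\le\kappa\langle g,\bar Xg\rangle .$$

**Combining the estimates.** By (5), $\langle g,\bar Xg\rangle\le\|f\|^2/a$ and $\|g\|\le\|f\|/a$. Substituting into (6),
$$\mathbb E\|Pf\|^2\le3\Big(22\,\frac\kappa a+\frac{\kappa^2}{a^2}\Big)\|f\|^2\le\frac{(\log\Delta)^{b+2}}{\Delta}\|f\|^2$$
for large $\Delta$. This proves Theorem 2 with $B=b+2$. ∎

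### A.5 Theorem 1 and Corollary A

The Williams design handles bounded $K$ once $C$ is large enough. So let $K$ be large, and put $U=\exp\sqrt{\log K\log\log K}$. Then $\max(4,\Delta_*)\le U\le K/2$.

**Choosing the factors.** Multiply the prime factors of $K/\gcd(2,K)$ one at a time, closing a group as soon as its product reaches $U$. Each closed group has product in $[U,Up_{\max})$, and the leftover product is below $U$. Merge the leftover and the factor $\gcd(2,K)$ into the largest group, and list that group first. We obtain $K=\Delta_1\cdots\Delta_n$ with
$$U\le\Delta_k\le\Delta_1\le2U^2p_{\max},\qquad\Delta_1\equiv K\pmod 2,\qquad n\le\frac{\log K}{\log U}.$$

**The design.** For $k\ge2$ we have $N_{k-1}\ge\Delta_k\ge\Delta_*$. Draw the templates independently from Theorem 2, and then apply Proposition 2. Every outcome is balanced and has $\mathrm{lcm}(2,K)$ rows.

Since $v_k=w_{k+1}\circ v_{k+1}$, we have $P_{v_k}=P_{v_k}P_{v_{k+1}}$. Condition on $w_{k+2},\dots,w_n$. The map $v_{k+1}$ has equal fibers, so Theorem 2 applies to the centered function $P_{v_{k+1}}h_+$. Downward induction on $k$ gives
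$$\mathbb E\|P_{v_k}h_+\|^2\le(\log K)^{B(n-k)}\,\frac{N_k}{K}\,E_{\mathrm{he}}.$$
The choice of $U$ gives $(\log K)^n\le U$. Proposition 2 therefore yields
$$\mathrm{BrierEx}(D)\le\sum_{k=1}^n\frac{2\Delta_k}{K}\,U^BE_{\mathrm{he}}\le4nU^{B+2}\,\frac{p_{\max}}K\,E_{\mathrm{he}}.$$
Since $4n\le U$ for large $K$, Theorem 1 follows. ∎

**Corollary A.** Proposition 1(i) with $m\le2K$ gives $\Lambda_K^*\ge(1-o(1))/K$. Theorem 1 matches this exponent when $p_{\max}=K^{o(1)}$.

For fixed $0<\eta\le\frac12$, the integers with $p_{\max}>K^{1-\eta}$ have density $-\log(1-\eta)$ (Dickman, 1930). On the remaining integers, Theorem 1 gives $\Lambda_K^*\le K^{-\eta+o(1)}$. Letting $\eta$ tend to zero sufficiently slowly gives a set of density one along which $\Lambda_K^*\to0$. ∎
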